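# Nearly Minimal Local Inputs/Outputs for a Networked System without Tuning Its Connection Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many local outputs (inputs) make a network of $N$ linear subsystems observable (controllable) when the subsystems, their out-degrees and the connection strengths are given, and only the wiring is free. Ports belong to a bounded number of compatibility classes. For subsystems of bounded size, it is proven that tuning the strengths saves only $o(N)$ local outputs: with that many more, one wiring works for all nonzero strengths. Call a number critical if it is both a subsystem pole and a subsystem zero. If there are boundedly many critical numbers, as for any finite library of subsystems, the saving is bounded by a constant. The minimum then equals, within a constant, the value of a linear program whose data are computed separately in each subsystem. For subsystems of any size, a random wiring is shown to have, with high probability, unobservable eigenspaces of at most logarithmic dimension at all noncritical numbers simultaneously. This order is sharp.

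## I. Introduction

A large system is usually assembled from components whose parameters are already fixed. Its designer decides which ports are joined and where sensors and actuators are installed. For a lumped system, the least number of outputs giving observability is the maximum geometric multiplicity of the state transition matrix (STM) [3], [4]. In a network, however, an output should be *local*, which means that it reads the variables of one subsystem only.

Zhou [1] formulated this local selection problem. He showed that the internal and external outputs of a subsystem must together be at least as numerous as the maximum geometric multiplicity of its STM. This count does not say how many of them must be sensors. His construction of an observable network also selects the port matrices and weakens the connections. The case of restricted connections and connection strengths is left open in [1].

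Most related work treats the strengths as free parameters. This is the setting of structural controllability [5], [6] and of its matroid extensions to fixed subsystems [7], [8]. Strong structural controllability [9] instead requires the property for all nonzero strengths. For a given wiring, the two requirements can differ by a number of outputs proportional to $N$.

With fixed strengths, the main results concern random graphs with scalar nodes. Dense random graphs are controllable from one input [10]. For sparse graphs, it is argued in [4] that the eigenvalue zero determines the number of inputs. The rank of a sparse random matrix is known to within $o(N)$ [11], and random regular digraphs of degree at least three are nonsingular with high probability [12]. Their limiting spectrum has no atoms [13], so all multiplicities are $o(N)$. We know of no logarithmic bound covering all eigenvalues at bounded degree, even for scalar nodes.

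Here the out-degrees and $J$ classes of compatible ports are prescribed, and the wiring is otherwise free. For fixed $J$, three conclusions are reached.

- For arbitrary subsystems and prescribed nonzero strengths, almost every wiring has unobservable eigenspaces of at most logarithmic dimension at all noncritical numbers (Theorem 1). With one class, bounded degrees and a branching condition, logarithmically many local outputs remove them (Theorem 2).
- With bounded degrees and boundedly many critical numbers, the minimal number of local outputs is determined within a constant independent of $N$. The same formula holds whether the strengths are tunable, prescribed or unknown (Theorem 3).
- With bounded degrees and bounded subsystem orders, but no condition on poles and zeros, these three minima differ by $o(N)$ (Theorem 4).

Several ideas are borrowed. Revealing a permutation one link at a time is the classical way to count its cycles [14]; the new step is an order of revelation that works for arbitrary linear constraints. The choice of one end of each link comes from matroid methods [7]. The layered wiring of Section IV follows the spatial coupling of codes [15], and its analysis is suggested by the description of tropical linear spaces through chains of flats [16]. Theorem 2 uses a standard count of stopping sets [17].

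Section II states the problem. Random wirings are treated in Section III and optimal wirings in Section IV. Section V concludes, and the longer proofs are in the appendix. Throughout, ${\bf E}$ and ${\bf P}$ denote expectation and probability, and ${\rm col}\{\cdot\}$ stacks its arguments.

## II. Problem Formulation and Some Preliminaries

The model is that of [1], [2]. External inputs play no role in observability and are omitted. Subsystem $\Sigma_i$, $1\le i\le N$, is given by the real equations

$$
\begin{bmatrix}x(t+1,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A_{TT}(i)&A_{TS}(i)\\ A_{ST}(i)&A_{SS}(i)\\ C_T(i)&C_S(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\end{bmatrix}. \tag{1}
$$

Here $v$ and $z$ are the internal inputs and outputs, and $y$ collects the sensors already installed, possibly none. The total number of states is $n$. Adding a *local output* means adding one row to some $[C_T(i)\;\,C_S(i)]$.

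**Assumption 1.** The out-degree of each internal output is prescribed. The output is repeated that many times in $z$, so each entry of $z$ feeds exactly one entry of $v$. ◇

Entries of $v$ are called *in-ports* and entries of $z$ *out-ports*. There are $M\ge1$ of each.

**Assumption 2.** The ports are divided into $J$ classes, each with equally many in-ports and out-ports. A *wiring* is a class-preserving bijection $\pi$ from in-ports to out-ports. ◇

**Assumption 3.** Each possible link $(a,b)$ has a nonzero real strength $\kappa_{ab}$. A wiring imposes

$$
v_a=\kappa_{a\pi(a)}\,z_{\pi(a)},\qquad a=1,\dots,M. \tag{2}
$$

◇

For $J=1$ and $\kappa\equiv1$, these are the subsystem connection matrices of [1] with the given out-degrees. Classes express further restrictions, such as the physical compatibility of ports.

**Problem.** Find the least number of local outputs that must be added, and their distribution among the subsystems, so that some wiring is observable. ◇

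For $\lambda\in\mathbb C$, let

$$
W_i(\lambda)=\{(x,v):\ (\lambda I-A_{TT}(i))x=A_{TS}(i)v,\ \ C_T(i)x+C_S(i)v=0\}.
$$

Every port of $\Sigma_i$ is a linear functional on this complex space. For a set $S$ of its ports, define

$$
d_i(\lambda,S)=\dim\{w\in W_i(\lambda):\ \text{all ports in } S \text{ vanish on } w\}. \tag{3}
$$

The function $S\mapsto d_i(\lambda,S)$ is the *profile* of $\Sigma_i$ at $\lambda$. Adding one port to $S$ lowers it by at most one.

A number $\lambda$ is a *pole* if $d_i(\lambda,\text{in-ports})>0$ for some $i$. It is a *zero* if $d_j(\lambda,\text{out-ports})>0$ for some $j$, and *critical* if it is both. Every pole is an eigenvalue of some $A_{TT}(i)$. The number $T$ of critical values is therefore bounded, independently of $N$, when the subsystems come from a finite library.

A *hidden mode* at $\lambda$ is an element of $\bigoplus_iW_i(\lambda)$ satisfying (2). Let $k(\lambda)$ be the dimension of the space of hidden modes. A subsystem, port or link is *live* in a hidden mode if the mode is nonzero there.

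**Lemma 1** ([2]; see [1, Lemma 3]). A well-posed network is observable if and only if $k(\lambda)=0$ for every $\lambda$. ◇

Below, "observable" always means $k\equiv0$. This is ordinary observability whenever the network is well-posed, which is automatic if all $A_{SS}(i)=0$.

An elementary fact, used in [3], is also needed. Given finitely many complex subspaces of dimension at most $q$, almost every real matrix with $q$ rows is injective on each of them. Indeed, a nonzero complex polynomial vanishes only on a null set of real points. In particular, a well-posed network needs exactly $\max_\lambda k(\lambda)$ further outputs if they need not be local.

By Assumption 1, the matrix in (2) is a weighted permutation matrix, and so is its transpose. The dual network thus satisfies the same assumptions. Every result below gives a result on controllability and local inputs when applied to the transposed subsystems.

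## III. Random Wiring and Observability of a Networked System

The basic estimate compares a random wiring with the situation in which one end of every link is held at zero.

**Lemma 2.** Let $f_1,\dots,f_m,g_1,\dots,g_m$ be linear functionals on a finite dimensional space, let all $\kappa_{ab}\neq0$, and let $\pi$ be a uniformly random permutation. Put

$$
k_0=\dim\bigcap_a\ker f_a,\qquad k_\pi=\dim\bigcap_a\ker\big(f_a-\kappa_{a\pi(a)}g_{\pi(a)}\big).
$$

Then ${\bf E}\,2^{\,k_\pi-k_0}\le (m+1)(m+2)/2$. ◇

The eigenvalues of a network depend on its wiring, so Lemma 2 cannot be applied to them directly. The bound nevertheless holds for all of them at once.

An *orientation* $o$ selects, in each class, either all in-ports or all out-ports. Let $d(\lambda,o)$ be the sum over the subsystems of (3), with $S$ the selected ports. If $\lambda$ is not critical, then $d(\lambda,o)=0$ for one of the two constant orientations.

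**Theorem 1.** Let the subsystems and strengths be arbitrary and fixed. For $0<\delta<1$, put

$$
r=\Big\lceil 4J\log_2(M+1)+\log_2\frac{n+1}{\delta}\Big\rceil .
$$

With probability at least $1-\delta$, a uniformly random wiring satisfies

$$
k(\lambda)<\min_o d(\lambda,o)+2r\qquad\text{for all }\lambda\in\mathbb C. \tag{4}
$$

In particular, $k(\lambda)<2r$ at every noncritical $\lambda$. ◇

No genericity is assumed, and neither the degrees nor the subsystem orders need be bounded.

**Corollary 1.** Let $A$ be any real $m\times m$ matrix and $P$ a uniformly random permutation matrix. With probability at least $1-1/m$, every eigenvalue of $A+P$ has geometric multiplicity $O(\log m)$, with an absolute constant.

**Proof.** Take the single subsystem $x(t+1)=Ax(t)+v(t)$, $z=x$. It has no zeros. ◇

Similarly, take scalar nodes whose next state is the sum of their inputs. Their only pole is $0$. In the directed configuration model with any degree sequence, all nonzero eigenvalues therefore have geometric multiplicity $O(\log(N+M))$ with high probability. For this model, the rank criterion of [4] is thus correct up to a logarithmic term.

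**Example I.** A wiring of $M$ unit delays with unit strengths has $k(1)$ equal to its number of cycles, which is typically about $\ln M$ [14]. The number $1$ is not a pole, so the order in Theorem 1 is sharp.

For large subsystems, even the best wiring can be this bad. Let $M$ be large, $s=\lceil M\log_2M\rceil$, and choose permutation matrices $Q_1,\dots,Q_s$ independently at random. For fixed $P$, each $PQ_j$ has at least $\frac12\ln M$ cycles with probability at least $\frac12$. Since $M!\,2^{-s}<1$, some choice gives every $P$ such an index $j$.

Interpolate $G(\lambda)=\sum_{l=1}^sG_l\lambda^{-l}$ so that $G(j)=Q_j$, and realize $G$ with a nilpotent STM of order $sM$. Every wiring of this subsystem has $k(j)\ge\frac12\ln M$ at some noncritical $j$. ◇

The outputs supplied by Theorem 1 need not be local. They can be made local under a condition that is checked separately in each subsystem. Call $\lambda$ *branching* if every nonzero element of every $W_i(\lambda)$ has either

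- at least two nonzero in-ports, or
- one nonzero in-port and at least two nonzero out-ports.

Call $\lambda$ branching also if this holds for all subsystems with "in" and "out" exchanged.

**Theorem 2.** Let $J=1$, let the strengths be fixed, and let each subsystem have at most $\Delta$ ports. There is a constant $c(\Delta)$ with the following property. Wire the network uniformly at random, and measure $\lceil c(\Delta)\log(n+M)\rceil$ independent uniformly random in-ports. With probability tending to one as $M\to\infty$, no nonzero hidden mode remains at any branching $\lambda$. ◇

**Corollary 2.** For fixed $d\ge3$, a random $d$-regular digraph on $N$ vertices with unit weights is, with probability tending to one, observable and controllable from $O(\log N)$ vertices.

**Proof.** Every $\lambda\ne0$ is branching, and measuring an in-port means measuring a vertex. The random wiring is a simple digraph with probability bounded away from zero, so Theorem 2 survives this conditioning. The adjacency matrix is nonsingular with probability tending to one [12], which settles $\lambda=0$. Transposition gives controllability. ◇

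## IV. Minimal Local Input/Output Selection with Fixed Connection Strengths

At a critical value a random wiring may be far from optimal, so the wiring has to be designed. Consider three minimal numbers of added local outputs:

- $q_{\rm tun}$, when both the wiring and the strengths may be chosen;
- $q_\kappa$, when the strengths are prescribed;
- $q_{\rm all}$, when one wiring and one set of outputs must work for all nonzero strengths.

Clearly $q_{\rm tun}\le q_\kappa\le q_{\rm all}$.

**Remark I.** For a given wiring, the strengths matter a great deal. Take a ring of diamonds $x_j\to\{y_j,y_j'\}\to x_{j+1}$ of scalar nodes, with self-loops at $y_j$ and $y'_j$. It is strongly connected and is covered by disjoint cycles, so one output suffices for generic strengths [5]. With unit strengths, each diamond carries the hidden mode $y_j=-y'_j$, and $N/3$ outputs are needed. ◇

Let $\lambda_1,\dots,\lambda_T$ be the critical values. A *labelling* $\sigma$ of a subsystem gives each port $p$ a label $\sigma(p)\in\{0,1\}^T$. Let $S_\tau(\sigma)$ consist of the in-ports whose $\tau$-th bit is $0$ and the out-ports whose $\tau$-th bit is $1$. The cost of $\sigma$ is

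$$
c_i(\sigma)=\max_{1\le\tau\le T}d_i\big(\lambda_\tau,S_\tau(\sigma)\big), \tag{5}
$$

taken as zero if $T=0$. Labellings $\sigma_1,\dots,\sigma_N$ are *balanced* if, in each class, each label is carried by equally many in-ports and out-ports.

Now allow each subsystem a probability distribution on its labellings, and require balance only in expectation. Let $L$ be the least expected total cost. By linear programming duality,

$$
L=\max_{\psi}\ \sum_{i=1}^N\ \min_\sigma\Big[c_i(\sigma)+\sum_{a}\psi\big([a],\sigma(a)\big)-\sum_{b}\psi\big([b],\sigma(b)\big)\Big]. \tag{6}
$$

Here $a$ and $b$ run over the in-ports and out-ports of $\Sigma_i$, $[p]$ is the class of $p$, and $\psi$ ranges over $\mathbb R^{J2^T}$. Each term involves only one subsystem and its out-degrees.

**Theorem 3.** Let each subsystem have at most $\Delta$ ports. There is a constant $C=C(\Delta,J,T)$ such that the following hold.

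(a) If some wiring and strengths give an observable network after $q_i$ local outputs are added to each $\Sigma_i$, then there are balanced labellings with $c_i(\sigma_i)\le q_i$ for all $i$.

(b) Given balanced labellings, one can add $c_i(\sigma_i)$ local outputs to each $\Sigma_i$, and at most $C$ further local outputs in total, so that one wiring is observable for all nonzero strengths.

(c) $L\le q_{\rm tun}\le q_\kappa\le q_{\rm all}\le L+\Delta J2^T+C$. ◇

Parts (a) and (b) characterize the achievable numbers of outputs for each subsystem, up to $C$ outputs in the whole network. The constant depends neither on $N$ nor on the orders or parameters of the subsystems.

The wiring in (b) is built as follows. A *pattern* is a finite set of placeholders whose ports are wired by links $e=1,\dots,E$. A *stack* of height $H$ has levels $1,\dots,H$, each holding one subsystem for each placeholder. The out-port of link $e$ at level $j$ feeds the in-port of link $e$ at level $j+2^e$ modulo $H$. The links that wrap around are measured, which takes fewer than $2^{E+1}$ local outputs whatever $H$ is.

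**Lemma 3.** Fix $\lambda$ and a stack. Suppose that subsystems occupying the same placeholder have the same profile at $\lambda$. Suppose also that one end of each pattern link can be chosen so that each profile is zero on its set of chosen ports. Then, for all nonzero strengths, the stack has no nonzero hidden mode at $\lambda$. ◇

With one critical value, (6) has a closed form.

**Corollary 3.** Suppose $J=T=1$ and no sensors are installed beforehand. Let $u_i$ be the row rank deficiency of $[\lambda_1I-A_{TT}(i)\;\;A_{TS}(i)]$. Let $w_i$ be the column rank deficiency of ${\rm col}\{\lambda_1I-A_{TT}(i),A_{ST}(i)\}$. Then

$$
L=\max\Big\{\sum_iu_i,\ \sum_iw_i\Big\}.
$$

**Proof.** Balance means that $M$ of the $2M$ ports are selected. The space $\bigoplus_iW_i(\lambda_1)$ has dimension $M+\sum u_i$, and the common kernel of all ports has dimension $\sum w_i$. Both sums are therefore lower bounds, also in expectation. A set of $M$ ports of maximal rank attains the larger one. ◇

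Thus modes that cannot be *controlled* from the internal inputs also cost sensors. The count in [1] does not show this.

**Example II.** Take $N/2$ subsystems $x(t+1)=v$ with output $x$ of out-degree two. Take $N/2$ subsystems $x(t+1)=x+v_1+v_2$ with output $x$ of out-degree one. Use unit strengths. The critical values are $0$ and $1$.

In a random wiring, a subsystem of the second kind is fed by two others of that kind with probability tending to $1/9$. Opposite states in these two form a hidden mode at $1$, and such modes have disjoint supports. Hence ${\bf E}\,k(1)\ge(1/18-o(1))N$.

Now give the label $(0,0)$ to one out-port of each subsystem of the first kind and to one in-port of each subsystem of the second kind. Give $(1,1)$ to all other ports. These labellings are balanced and have cost zero. A designed wiring therefore needs only a bounded number of local outputs. ◇

**Example III.** The constant $C$ must grow exponentially with $T$. Let $T$ be even. For each $S\subset\{1,\dots,T\}$ of size $T/2$, take a minimal realization of

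$$
\lambda^{-1}\prod_{\tau\notin S}(\lambda-\tau)\Big/\prod_{\tau\in S}(\lambda-\tau).
$$

Labelling both ports by the indicator of $S$ is balanced and has cost zero. However, if $S$ feeds $S'\ne S$ and neither has a sensor, any $\tau\in S\setminus S'$ gives a hidden mode. A subsystem feeding itself also needs a sensor. So at least $\frac12\binom{T}{T/2}$ local outputs are required. ◇

**Remark II.** The constant obtained in the proof is very large. There is a simpler construction if the strengths are prescribed and a few nonlocal outputs are acceptable. Install the $c_i(\sigma_i)$ outputs of part (b), and join ports of equal class and label uniformly at random. Applying Theorem 1 with these $J2^T$ classes gives $\max_\lambda k(\lambda)=O(J2^T\log(M+1)+\log(n+1))$ with probability at least $1/2$. No bound on the degrees is needed. ◇

For heterogeneous subsystems, $T$ may be proportional to $N$. Tuning the strengths still brings no saving to first order.

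**Theorem 4.** For all $\Delta$, $J$ and $\varepsilon>0$ there is a constant $C'$ with the following property. Let each subsystem have at most $\Delta$ states and at most $\Delta$ ports, and suppose the network is observable for some wiring and strengths. Then, after at most $\varepsilon N+C'$ local outputs are added, some wiring is observable for all nonzero strengths. Consequently $q_{\rm all}\le q_{\rm tun}+o(N)$, uniformly over such subsystems. ◇

## V. Concluding Remarks

For subsystems of bounded size and boundedly many port classes, freedom in the wiring can replace freedom in the connection strengths. The price is $o(N)$ local outputs in general, and a constant when there are boundedly many critical values. In the latter case, (6) gives the minimum within a constant. Away from critical values, almost every wiring has unobservable eigenspaces of at most logarithmic dimension.

The results do not cover a completely prescribed wiring. The best constant in Theorem 3 and the true order of the error in Theorem 4 remain open. It is also open whether, for almost every wiring, prescribed and generic strengths give multiplicities within a logarithmic term of each other at critical values.

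## Appendix: Proof of Some Technical Results

**Proof of Lemma 2.** Restrict all functionals to a complement of $\bigcap_a\ker f_a$. This lowers $k_\pi$ by at most $k_0$. The $f_a$ embed the complement in $\mathbb C^m$. Extend the $g_b$ to $\mathbb C^m$, which cannot lower $k_\pi$. The $f_a$ are now independent, and it suffices to bound

$$
Z=m-{\rm rank}\{f_a-\kappa_{a\pi(a)}g_{\pi(a)}\}.
$$

Call a family of vectors $f_1,\dots,f_m,g_1,\dots,g_m$ *admissible* if

$$
{\rm rank}\{f_a\}\ge m-1,\qquad {\rm rank}\{f_a,g_b\}\ge m. \tag{a.1}
$$

We prove by induction that every admissible family satisfies

$$
{\bf E}\,2^Z\le\prod_{j=1}^m(1+2/j)=(m+1)(m+2)/2.
$$

The case $m=0$ is trivial.

Suppose one link $(a,b)$ is revealed, and put $\rho=f_a-\kappa_{ab}g_b$. The rest of the permutation is uniform. Remove $f_a$ and $g_b$, and form a family of size $m-1$, with deficiency $Z'$, in one of two ways.

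- *Contraction*, when $\rho\neq0$: pass to the quotient by $\rho$. Then $Z=Z'$.
- *Deletion*: keep the remaining vectors unchanged. Then $Z\le Z'+1$.

It suffices to find a port with the following property. Contraction gives an admissible family for all but at most two of its $m$ possible partners, and deletion does so for the exceptional partners. Revealing the partner of this port then contributes a factor of at most $1+2/m$.

*Case 1: ${\rm span}(g_b)={\rm span}(f_c)$ for some $b,c$, where both vectors may be zero.* Reveal the partner $a$ of $b$. Call $a$ exceptional if ${\rm span}(f_a)={\rm span}(g_b)$. By (a.1), there are at most two such $a$. For them, deletion removes two vectors spanning at most a line, so each rank drops by at most one.

For any other $a$, we have $\rho\ne0$ and $a\ne c$. Modulo $\rho$, both removed vectors are multiples of $f_c$, which remains. So contraction lowers each rank by at most one.

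*Case 2: there is no such pair, and the $f_a$ are dependent.* Now $\rho\neq0$ for every link. Choose $a$ such that $f_a$ lies in the span of the other $f$'s, and reveal its partner $b$. Modulo $\rho$, both $f_a$ and $g_b$ lie in the span of the remaining $f$'s. Contraction lowers each rank by at most one, and no partner is exceptional.

*Case 3: there is no such pair, and the $f_a$ are independent.* Choose any $a$ and reveal its partner $b$. Again $\rho\ne0$. Let $F$ be the span of the other $f$'s, which has dimension $m-1$. After contraction these have rank at least $m-2$.

The second condition in (a.1) can fail only if $\rho$ and all remaining $g$'s lie in $F$. Since $f_a\notin F$, this forces $g_b$ to be the only $g$ outside $F$. So at most one partner is exceptional. For it, deletion leaves $m-1$ independent $f$'s, and the family is admissible. ◇

**Proof of Theorem 1.** Fix an orientation $o$, and number the $M$ selected ports. Each link contains exactly one of them. Let $k_t(\lambda)$ be the dimension of the subspace of $\bigoplus_iW_i(\lambda)$ on which (2) holds at the first $t$ selected ports and the other selected ports vanish. Then

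$$
k_0(\lambda)=d(\lambda,o),\qquad k_M(\lambda)=k(\lambda),\qquad |k_{t+1}(\lambda)-k_t(\lambda)|\le1 .
$$

For fixed $\lambda$ and $s<t$, we claim that

$$
{\bf P}\{k_t(\lambda)\ge k_s(\lambda)+r\mid\text{first } s\text{ links}\}\le\theta:=(M+1)^{2J}2^{-r}. \tag{a.2}
$$

To see this, condition also on the set of partners of the selected ports $s+1,\dots,t$. The matchings within the classes are then uniform and independent. Impose them one class at a time, applying Lemma 2 with the selected ports as the $f_a$. This gives ${\bf E}\,2^{k_t-k_s}\le(M+1)^{2J}$, and Markov's inequality gives (a.2).

Choose $\lambda_*$ minimizing $k_0$. By (a.2), outside an event of probability $M\theta$,

$$
k_t(\lambda_*)<k_0(\lambda_*)+r\qquad\text{for all } t. \tag{a.3}
$$

Let $\Lambda_t=\{\lambda:k_t(\lambda)>k_t(\lambda_*)\}$. This set is determined by the first $t$ links. It has at most $n$ elements. Indeed, $k_t(\lambda)$ is the nullity of a matrix in which $\lambda$ occurs linearly in only $n$ entries. A largest minor that is nonzero at $\lambda_*$ has degree at most $n$ and vanishes on $\Lambda_t$.

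We may therefore apply (a.2) conditionally to the elements of $\Lambda_t$. Outside an event of probability $Mn\theta$,

$$
k_M(\lambda)<k_t(\lambda)+r\qquad\text{for all } t<M,\ \lambda\in\Lambda_t. \tag{a.4}
$$

Suppose (a.3) and (a.4) hold, and $k_M(\lambda)\ge k_0(\lambda)+2r$ for some $\lambda$. Then $k_t(\lambda)=k_0(\lambda)+r$ for some $t<M$. By (a.3) and the choice of $\lambda_*$, we have $\lambda\in\Lambda_t$. This contradicts (a.4).

Summing over the orientations, the failure probability is at most $2^JM(n+1)\theta\le\delta$. ◇

**Proof of Theorem 2.** Take a nonzero hidden mode at a branching $\lambda$, with $s$ live subsystems and $e$ live links. In each live subsystem, twice the number of live in-ports plus the number of live out-ports is at least four, or the mirrored inequality holds throughout. Summing gives $3e\ge4s$.

At most $2M$ subsystems have ports. For $s\le M/2$, the expected number of sets of $s$ such subsystems spanning at least $\lceil4s/3\rceil$ links is at most

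$$
\binom{2M}{s}\,2^{\Delta s}\binom{M}{\lceil4s/3\rceil}^{-1}\le\big(c_1(s/M)^{1/3}\big)^s ,
$$

where $c_1$ depends only on $\Delta$. For small $\gamma=\gamma(\Delta)>0$, the sum over $1\le s\le\gamma M$ tends to zero. So, with probability tending to one, every nonzero hidden mode at every branching $\lambda$ has at least $\gamma M$ live links.

Branching values are noncritical. By Theorem 1 with $\delta=1/M$, we may also assume that $k(\lambda)<2r$ for all of them. Fix such a wiring.

A random measurement lowers the dimension of a nonzero space of these modes with probability at least $\gamma$. After $\ell$ measurements, a given branching $\lambda$ therefore retains a nonzero hidden mode with probability at most $2^{2r}(1-\gamma/2)^\ell$. This is at most $2^{-r}$ for some $\ell=O(r/\gamma)$.

Use one batch of $\ell$ measurements for one fixed branching value. If it succeeds, the minor argument above shows that at most $n$ values still have hidden modes. A second batch removes the branching ones among them. The total failure probability is at most $(n+1)2^{-r}\le1/M$. ◇

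**Proof of Lemma 3.** For a set $S$ of pattern ports, let $d(S)$ be the sum of the profiles of the placeholders on their ports in $S$. This is the same at every level. It is zero on the set of chosen ends.

Suppose there is a nonzero hidden mode. It has a live port, because $d$ is zero on the set of all ports. For a pattern port $p$, let $h(p)$ be the lowest level at which it is live, with $h(p)=\infty$ if there is none. The wrap-around links vanish at both ends, and the strengths are nonzero. Hence the in-port $a_e$ and out-port $b_e$ of link $e$ satisfy

$$
h(a_e)=h(b_e)+2^e . \tag{a.5}
$$

Let $h_1<\dots<h_s$ be the finite values of $h$. Let $E'$ be the number of pattern links on which $h$ is finite.

Put $F_j=\{p:h(p)>h_j\}$, and let $F_0$ be the set of all ports. At level $h_j$, the mode vanishes on $F_j$ but not on all of $F_{j-1}$. Hence $d(F_j)>d(F_{j-1})$, and so $d(F_s)\ge s$.

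On the other hand, $F_s$ contains both ends of every link with $h=\infty$. Adding the chosen ends of the other $E'$ links gives a set on which $d$ is zero. Hence $d(F_s)\le E'$.

Form the multigraph with vertices $h_1,\dots,h_s$ and an edge joining $h(a_e)$ to $h(b_e)$ for each of these $E'$ links. Since $E'\ge s$, it contains a cycle. By (a.5), a nonempty signed sum of distinct powers of two is zero, which is impossible. ◇

**Proof of Theorem 3.** (a) Include the added outputs in the spaces $W_i$. For each $\lambda$, the functionals $v_a-\kappa_{a\pi(a)}z_{\pi(a)}$ span the dual of $\bigoplus_iW_i(\lambda)$. Take a basis among them and expand its determinant multilinearly. Some term is nonzero. Choosing ends arbitrarily on the unused links, we obtain:

$(\ast)$ For each $\lambda$, one end of every link can be chosen so that the chosen ports have zero common kernel in every $W_i(\lambda)$.

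Label both ends of a link by the vector whose $\tau$-th bit is $1$ exactly when its out-port is chosen at $\lambda_\tau$. These labellings are balanced. Removing the $q_i$ added outputs raises each kernel dimension by at most $q_i$, so $c_i(\sigma_i)\le q_i$.

(b) Add to $\Sigma_i$ a real output matrix with $c_i(\sigma_i)$ rows that is injective on the $T$ subspaces appearing in (5). With these outputs included, $d_i(\lambda_\tau,S_\tau(\sigma_i))=0$. The profiles at the critical values therefore take values in $\{0,\dots,\Delta\}$.

Define the *type* of a subsystem to be its list of ports, with their directions, classes and labels, together with these $T$ profiles. The possible types form a finite set determined by $\Delta$, $J$ and $T$.

A vector of type counts is balanced exactly when it solves a fixed homogeneous system of integer linear equations. By Gordan's lemma [18], every nonnegative integer solution is a nonnegative integer combination of finitely many fixed such solutions $g_1,\dots,g_l$. Turn each $g_j$ into a pattern, with $E_j$ links, by joining ports of equal class and label.

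Write the actual count vector as $\sum_jH_jg_j$. Arrange the subsystems in stacks of heights $H_j$ on these patterns, placing each subsystem at a placeholder of its own type. The wrap-around links need fewer than $C=\sum_j2^{E_j+1}$ outputs.

At $\lambda_\tau$, the sets $S_\tau$ contain exactly one end of each pattern link, so Lemma 3 applies. Now consider a nonzero hidden mode of a stack at any $\lambda$. Live links go strictly upward. A lowest live subsystem thus has zero in-ports, and a highest one has zero out-ports. Hence $\lambda$ is critical, and that case has just been excluded.

(c) The first inequality follows from (a). For the last, note that the linear program is feasible, since all labels may be taken to be zero. It has $N+J2^T$ equality constraints. In a basic optimal solution, at most $J2^T$ subsystems therefore use more than one labelling.

Give each of these the cheapest labelling that it uses. The cost does not increase. The imbalances between in-ports and out-ports now have total absolute value at most $2\Delta J2^T$, and they sum to zero in each class.

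Move an in-port from a label with surplus to a label with deficit in the same class. This lowers the total imbalance by two and raises the cost by at most one. Repeating the step gives balanced labellings of cost at most $L+\Delta J2^T$, and (b) applies. ◇

**Proof of Theorem 4.** Let $0<\varepsilon<1$, and let $\pi_0$ be the given observable wiring, so that $(\ast)$ holds for it. To *silence* a subsystem means to measure all its states and in-ports. This costs at most $2\Delta$ outputs.

Put $d_i^0(S)=\min_\lambda d_i(\lambda,S)$, and call this the generic profile. By the minor argument in the proof of Theorem 1, it equals the profile at $\lambda$ outside an exceptional set $X_i$ of at most $\Delta_1=\Delta2^\Delta$ values. Also $d_i^0(\text{in-ports})=0$. By $(\ast)$, all profile values are at most $\Delta$. Fix an integer $D$ with

$$
\Delta_1\Delta(1-\varepsilon/\Delta)^D\le\varepsilon . \tag{a.6}
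$$

*Step 1: blocks for a given finite set $\Lambda\subset\mathbb C$.* The depth-zero *view* of an in-port consists of its position in its subsystem, and the port list and generic profile of that subsystem. Its depth-$(j+1)$ view adds, for each out-port of that subsystem, the depth-$j$ view of the in-port that it feeds.

Label both ends of each link of $\pi_0$ by its class, the choices $(\ast)$ for $\lambda\in\Lambda$, and the depth-$D$ view of its in-port. By induction on the depth, every wiring that joins equal labels has the same views as $\pi_0$ up to depth $D$.

Define types by these labels and the profiles at $\Lambda$, and obtain finitely many patterns as in the proof of Theorem 3(b). Replace each pattern by a finite cover whose underlying multigraph has girth greater than $D$. Such covers exist because free groups are residually finite. On each cover, use stacks of a fixed height, large enough that the wrap-around outputs number at most $\varepsilon$ per subsystem. Call these stacks *blocks*. They also have girth greater than $D$.

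All but boundedly many subsystems can be arranged in blocks. The remainder is balanced; wire it by equal labels and silence it. Let $K$ bound the block size, the size of the remainder and the number of types. It depends only on $\Delta$, $J$, $\varepsilon$ and a bound on $|\Lambda|$. By Lemma 3, no block has a nonzero hidden mode at any $\lambda\in\Lambda$, however the subsystems of each type are placed.

*Step 2: choice of $\Lambda$.* Let $\mu(\lambda)$ be the number of $i$ with $\lambda\in X_i$, so that $\sum_\lambda\mu(\lambda)\le\Delta_1N$. Put $\eta_0=1$. Given $\eta_j$, let $K_j$ be the bound of Step 1 for $|\Lambda|\le\Delta_1/\eta_j$, and put

$$
\eta_{j+1}=\min\{\eta_j/2,\ \varepsilon^2/(2\Delta_1K_j^2)\}.
$$

For some $j\le\Delta_1/\varepsilon$, the values with $\eta_{j+1}N<\mu(\lambda)\le\eta_jN$ have total $\mu$ at most $\varepsilon N$. Silence the subsystems for which one of them is exceptional. Take $\Lambda=\{\lambda:\mu(\lambda)>\eta_jN\}$ and $K=K_j$. We may assume $N\ge2K/\varepsilon$, since otherwise every subsystem can be silenced at bounded cost.

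Silence all subsystems whose type has fewer than $\varepsilon N/K$ members. There are at most $\varepsilon N$ of them. Place the subsystems of each type uniformly at random in the positions of that type.

An unsilenced subsystem shares an exceptional value outside $\Lambda$ with at most $\Delta_1\eta_{j+1}N$ unsilenced subsystems. Each of these lands in its block with probability at most $2K^2/(\varepsilon N)$. For some placement, therefore, at most $\varepsilon N$ subsystems have such a collision. Silence them too. Now each $\lambda\notin\Lambda$ is exceptional for at most one unsilenced member of each block.

*Step 3: the remaining modes have at least $D$ live links.* Take a nonzero hidden mode of a block at $\lambda\notin\Lambda$. A live subsystem for which $\lambda$ is not exceptional has a live in-port, and live links go strictly upward. Following live in-ports backward must thus end at the unique unsilenced member $\Sigma_i$ with $\lambda\in X_i$. So $\Sigma_i$ is live, its in-ports vanish, and every live subsystem is reached from it along live links.

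Suppose there are fewer than $D$ live links. By the girth condition, they form a tree directed away from $\Sigma_i$. Follow the same sequences of out-ports from $\Sigma_i$ in $\pi_0$, and pull back the choice $(\ast)$ at $\lambda$.

Since the views agree, each tree link receives exactly one chosen end. The chosen ports of $\Sigma_i$ have zero common kernel by $(\ast)$. For any other tree vertex, its counterpart in $\pi_0$ has profile zero on the chosen ports. The common generic profile is then zero there too, and it is the profile of the tree vertex at $\lambda$.

Every tree vertex therefore has a live chosen port. This is impossible, because a tree has more vertices than links.

The same argument gives a statement that does not involve the strengths. Take a nonzero $w\in W_i(\lambda)$ with zero in-ports. Propagate it to depth $D$ along the unfolded tree of forward paths from $\Sigma_i$, setting all other in-ports to zero. Each non-root vertex is driven by a single scalar, so changing the strengths only rescales its signal by a nonzero factor. Consequently, which links are live, and whether an installed sensor detects the signal, do not depend on the strengths.

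Let $U_{i,\lambda}$ be the space of those $w$ that no installed sensor detects in this propagation. It has dimension at most $\Delta$. By the tree argument, a nonzero $w\in U_{i,\lambda}$ cannot die out before depth $D$. It therefore has a live link at each depth $1,\dots,D$.

*Step 4: random measurements.* In Step 1, the covers may be taken with girth greater than $4D$, and we take them so. The forward tree of depth $D$ is then embedded in the block. It remains to make sure that its side inputs vanish in every hidden mode, although they could be reached from $\Sigma_i$ by longer paths.

For this purpose, use the shifts $B+2^e$ instead of $2^e$ in the blocks, where $B=D\,2^{E+2}$, and enlarge the fixed heights accordingly. Lemma 3 remains valid. A vanishing signed sum of distinct shifts would need equally many plus and minus signs, since $B>\sum_e2^e$, and would then be a vanishing signed sum of distinct powers of two. Steps 1 to 3 are unaffected, apart from the value of $K$.

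With these shifts, a path of at most $D$ upward links and any other upward path with the same endpoints have the same length. By the girth condition they coincide. Every live subsystem is reached from $\Sigma_i$ along upward links, so the side inputs vanish. For all strengths, a hidden mode thus agrees up to depth $D$ with the propagation of its component $w\in U_{i,\lambda}$.

Now perform $\Delta$ independent rounds, in each of which every in-port is measured with probability $\varepsilon/\Delta$. A round fails to lower the dimension of a nonzero subspace of $U_{i,\lambda}$ with probability at most $(1-\varepsilon/\Delta)^D$. Silence $\Sigma_i$ if a nonzero $w$ survives for some $\lambda\in X_i\setminus\Lambda$. By (a.6), this happens with probability at most $\varepsilon$.

No nonzero hidden mode now remains, for any $\lambda$ and any nonzero strengths. The expected number of added outputs is at most

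$$
2\Delta(4\varepsilon N+K)+\varepsilon N+\varepsilon\Delta N\le10\Delta\varepsilon N+2\Delta K .
$$

Some outcome attains this bound. Replacing $\varepsilon$ by $\varepsilon/(10\Delta)$ gives the theorem. ◇
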